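# Counting Plateaux in Gradient Flow Training of ReLU Networks: A Bézout Bound for Gradient Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow training of a ReLU network proceeds in stages, during each of which the activation pattern is fixed. Ainsworth and Shin explained the plateaux of the loss curve by analyzing a single stage. Recent proofs of the non-oscillation conjecture for gradient trajectories give qualitative finiteness results, but to our knowledge they do not bound the number of stages.

We prove an explicit bound. A subgradient trajectory of a locally Lipschitz semialgebraic function on $\mathbb R^d$ meets a semialgebraic set in at most $D^{C(d)}$ intervals of time. Here $D$ bounds the number and degrees of the polynomials involved, and $C(d)=2^{d^{O(1)}}$. The bound is independent of the coefficients and the starting point, and it covers unbounded trajectories. Consequently, for a fixed ReLU architecture of any depth, the numbers of stages and plateaux are at most polynomial in the sample size. An example shows that the exponent in the general theorem must grow with $d$.

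## 1. Introduction

The training loss of a neural network often resembles a staircase, with long periods of stagnation separated by sudden drops [7]. Ainsworth and Shin [1] studied this for univariate two-layer ReLU networks. They showed that, while the activation pattern is fixed, the loss relaxes towards a level determined by that pattern. Their convergence theorem assumes that some stage is the last one. How many stages can training pass through?

Counting activation patterns does not answer this, because a trajectory may return to a pattern. One has to bound how often a gradient trajectory crosses a given hypersurface. General polynomial vector fields admit no such bound, as a rotation shows.

For gradient fields, finiteness of the number of crossings is the non-oscillation conjecture. It strengthens Thom's gradient conjecture, which was proved by Kurdyka, Mostowski and Parusiński [9]; see [6] for definable potentials. Proofs of non-oscillation appeared recently for analytic potentials [13] and definable potentials [14]. The latter paper also reports a manuscript treating Clarke subgradient trajectories in polynomially bounded o-minimal structures. Finiteness along an individual trajectory should therefore be regarded as known.

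The explicit bounds that we know of are more limited. Khovanskii's theory [8] bounds crossings for non-spiralling trajectories in the plane. D'Acunto and Kurdyka [3] bound the length of a polynomial gradient trajectory in a ball, which controls crossings of a hyperplane only on average.

Our results are the following.

- In every dimension, the number of crossings is polynomial in the complexity of the potential and the hypersurface (Theorem 3.1).
- For a fixed ReLU architecture, the number of stages is polynomial in the sample size, uniformly over data and initializations (Corollary 3.2). So is the number of convex and concave arcs of the loss curve (Corollary 3.3).
- The exponent in Theorem 3.1 is at least $d-1$ (section 5).

The proof does not use [6, 13, 14]. We have compared only statements with those papers, so some overlap in technique is possible. We borrow the curve of least slope from [3], and its use for moving sets goes back to [4]. Our gradient estimates are of the kind familiar from Lipschitz stratification [10] and quantitative Sard theory [12].

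Section 2 sets up the problem, and section 3 states the results. Section 4 presents the estimates behind them, and section 5 gives the example. The proofs are in the appendices.

## 2. Model Problem

Let $f(x;\theta)$ be a fully connected ReLU network of any depth, with $d\ge2$ weights and biases. Some of these may be held fixed. For data $\{(x_i,y_i)\}_{i=1}^m$ with $m\ge2$, the loss is
$$\mathcal L(\theta)=\frac12\sum_{i=1}^m|f(x_i;\theta)-y_i|^2. \tag{2.1}$$
This includes the model $\sum_jc_j\max\{x-b_j,0\}$ of [1]. The *activation pattern* records the sign of every neuron's input at every data point. A *stage* is a maximal time interval, possibly a single point, on which the pattern is constant.

A set has *complexity at most $D$* if it is a Boolean combination of sign conditions on at most $D$ real polynomials of degree at most $D$. The complexity of a function is that of its graph.

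Let $F:\mathbb R^d\to\mathbb R$ be locally Lipschitz and semialgebraic, with Clarke subdifferential $\partial F$. A *trajectory* is a locally absolutely continuous curve, defined on any interval, such that
$$\dot\theta(t)\in-\partial F(\theta(t))\quad\text{for almost every }t. \tag{2.2}$$
For $F=\mathcal L$ these are the Filippov solutions considered in [1]. They need not be unique.

We use the chain rule of [5, section 5]. For every absolutely continuous curve $\gamma$ and almost every $t$,
$$(F\circ\gamma)'(t)=\xi\cdot\dot\gamma(t)\quad\text{for all }\xi\in\partial F(\gamma(t)). \tag{2.3}$$
It implies that $-\dot\theta$ is almost everywhere the subgradient of least norm.

## 3. Gradient Flow Analysis

### 3.1. Counting Crossings

**Theorem 3.1.** *There is an absolute constant $c$ with the following property. Let $d,D\ge2$, let $F:\mathbb R^d\to\mathbb R$ be locally Lipschitz, and let $A\subset\mathbb R^d$. Suppose that $F$ and $A$ have complexity at most $D$. Then, for every trajectory of (2.2), the set $\{t:\theta(t)\in A\}$ has at most*
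$$D^{2^{d^c}}$$
*connected components.*

*Proof.* See Appendix A. ∎

Gradient trajectories are usually transcendental curves. The theorem says that they nevertheless satisfy a polynomial intersection bound, as algebraic curves do.

### 3.2. Plateau Phenomenon

**Corollary 3.2.** *For an absolute constant $c$, every trajectory of the loss (2.1) has at most $m^{2^{d^c}}$ stages on $[0,\infty)$.*

**Corollary 3.3.** *For an absolute constant $c$ and every trajectory of (2.1), the half-line $[0,\infty)$ splits into at most $m^{2^{d^c}}$ intervals, on each of which $\mathcal L(\theta(t))$ is convex or concave.*

*Proofs.* See Appendix B. ∎

On a plateau the decrease of the loss slows down and then speeds up again. Corollary 3.3 bounds how often this happens, however small or late the plateaux are. Neither corollary assumes generic data, overparameterization or bounded weights.

## 4. Motion near a Semialgebraic Set

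Theorem 3.1 is proved by induction on the dimension of a set $Z$ that the trajectory approaches. Away from a smaller set, the motion normal to $Z$ is a gradient flow driven by the motion along $Z$. This section makes that description quantitative.

### 4.1. Two Gradient Estimates

A number is *moderate* if it is at most $D^{2^{d^c}}$, where the absolute constant $c$ may increase during the argument. We write $A\lesssim B$, or $A=O(B)$, for a bound with a moderate constant. Every small parameter denoted by $\delta$, with or without a subscript, has a moderate reciprocal.

A set or a partially defined function is *tame* if it has moderate complexity. Cylindrical decomposition in $\nu$ variables raises complexity to the power $2^{O(\nu)}$ [2, Chapter 11]. Hence tameness is preserved by:

- first-order definitions in $d^{O(1)}$ variables;
- Boolean combinations of moderately many sets;
- choosing a point in each nonempty fibre of a tame set.

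The sizes of coefficients play no role. A sum of moderately many tame functions need not be tame, and we never assume that it is.

A *list* $g=(g_i)$ consists of moderately many tame functions with $|g_i|\lesssim1$. We put $|Dg\,\beta|=\max_i|\nabla g_i\cdot\beta|$.

A *wall* is a closed tame set with empty interior. Its *chambers* are the components of its complement, and $\ell$ denotes the distance to it. By enlarging a wall, we can make moderately many tame functions $C^2$, and moderately many tame conditions constant, on each chamber. We do this without comment. Walls always include the boundaries of the domains in use.

**Lemma 4.1.** *For a tame function $g$ there is a wall off which $|\nabla g|\lesssim|g|/\ell$. If $|g|\lesssim1$ and $\delta$ is given, there is a wall such that $|\nabla g|\le\delta/\ell$ and $g$ oscillates by at most $\delta$ on each chamber.*

Call a tame set of tuples $(z,v,E,p,q)$ with $|v|\lesssim1$ *exact* if
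$$dE=p\cdot dz+q\cdot dv$$
along every semialgebraic path in it, except at finitely many points.

**Lemma 4.2.** *For an exact set, the following hold for all its tuples with $z$ off a wall.*

*(a) $|p|\lesssim(|E|+|q|)/\ell(z)$.*

*(b) If $|E|\lesssim1$ on the set, there is a list $g(z)$ with $|p\cdot\beta|\lesssim(1+|q|)|Dg\,\beta|$ for all $\beta$. If $E\equiv0$, then $1+|q|$ may be replaced by $|q|$.*

*Proofs.* See Appendix C. ∎

These estimates persist, with the same constants, when the wall is enlarged.

### 4.2. Motion along Small Fibres

Let $V$ be a closed ball of radius $4$ or a unit sphere of positive dimension. A *fibred chart* is a tame $C^1$ map $\Theta(z,v)\in\mathbb R^d$, with $z$ in an open set and $v\in V$, such that
$$\begin{aligned}
&r|w|\lesssim|\Theta_vw|\lesssim r|w|,\\
&|\Theta_z\beta\cdot\Theta_vw|\lesssim r^2|Dg^0\beta|\,|w|,\\
&|\Theta_z\beta\cdot\Theta_z\gamma-B\beta\cdot\gamma|\lesssim r|Dg^0\beta|\,|\gamma|
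\end{aligned} \tag{4.1}$$
for all $\beta,\gamma$ and all $w$ tangent to $V$. Here $r(z)>0$ is tame, $g^0(z)$ is a list, and $B(z)$ is a tame positive definite matrix with $|B|,|B^{-1}|\lesssim1$.

A *potential* is a sum of moderately many tame functions of $(z,E)$, each of moderate size and nondecreasing in $E$. Along a trajectory we evaluate it at $E=F(\theta(t))$.

**Proposition 4.3.** *A fibred chart has moderately many tame levels $e_1(z)<\dots<e_J(z)$, a list $g\supset g^0$, and a potential $P$ with the properties below. The levels, and the functions added to $g^0$, depend only on $\Theta$ and $F$. Put*
$$\Delta_j=e_{j+1}-e_j,\qquad \zeta_j=\frac{E-e_j}{\Delta_j},\qquad X_j=-B^{-1}\nabla e_j,\qquad\tau_j=|Dg\,X_j|.$$
*Fix any sufficiently large moderate $\Lambda$. Call the band $(e_j,e_{j+1})$ wide if $\Delta_j\ge\Lambda r^2\tau_j$. Let $Q_j$ be $3\zeta_j-1$ clipped to $[0,1]$, and let $Q$ be the sum of the $Q_j$ over the wide bands.*

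*Let $\delta$ be given, and let $\sigma(z)$ have a tame gradient with $r|\nabla\sigma|\lesssim1$. There is a wall such that $|Dg|\le\delta/\ell$, $|\nabla\Delta_j|\lesssim\Delta_j/\ell$, and the set of wide bands is constant on each chamber.*

*Moreover, suppose a trajectory equals $\Theta(z(t),v(t))$ on $[t_0,t_1]$, where $(z,v)$ is absolutely continuous, $z$ stays in one chamber, and $r\le10\ell$. Then:*

1. *$\int|\dot v|\le P(t_0)-P(t_1)+\delta$ and $\int|Dg\,\dot z|\le\delta$.*
2. *$Q_j$ is nonincreasing for every wide band.*
3. *If $|Q-s|<1$ throughout for some integer $s$, then $\pm(\sigma(t_1)-\sigma(t_0))\lesssim1$, with a sign that depends only on $s$ and the chamber.*

*Proof.* See Appendix D. ∎

Thus motion along the fibre costs potential. Also, $\sigma$ can make a long reversal only if $Q$ changes.

### 4.3. Motion in a Tube

Write $d_Z$ for the distance to $Z$. Given $\eta>0$ and a tame $1$-Lipschitz function $\varphi\ge0$, put
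$$h_Z=\min\Big\{1,\frac{\varphi}{d_Z+\eta}\Big\}. \tag{4.2}$$

**Theorem 4.4.** *Let $Z=\{a(y)\}$ be a tame $C^1$ graph over an open subset of a coordinate $k$-plane, with $k\le d-2$ and $|Da|\lesssim1$. There are a tame set $Z'\subset\overline Z$ of dimension less than $k$ and a number $\delta_*$ such that $h_Z\circ\theta$ has moderate total variation on every time interval where*
$$d_Z(\theta)+\eta\le\delta_*\,(d_{Z'}(\theta)+\eta). \tag{4.3}$$
*For $k=0$, the set $Z'$ is empty and (4.3) is no restriction.*

*Proof.* See Appendix E. ∎

The bound is independent of $\eta$, so it covers all distances from $Z$ at once.

## 5. An Example

We use a Chebyshev valley, a familiar device for producing long gradient trajectories (compare [3]). Let $T_n$ be the Chebyshev polynomial of degree $n$, and put
$$F(\theta)=-\theta_1+\lambda\sum_{i=1}^{d-1}\big(\theta_{i+1}-T_n(\theta_i)\big)^2 .$$
Start at the point where $\theta_1=-1$ and the sum vanishes. Since $F\le1$ along the trajectory, we have $\theta_1\ge-1$. While $\theta_1\le1$, the sum is at most $2/\lambda$, so the trajectory stays in a compact set.

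Examining $\partial_dF,\dots,\partial_1F$ in turn shows that $F$ has no critical point. The trajectory therefore reaches $\theta_1=1$. For large $\lambda$ we have $|\theta_d-T_{n^{d-1}}(\theta_1)|<1$ up to that time, so $\theta_d$ changes sign at least $n^{d-1}$ times.

Here $D=2n$. Any bound in Theorem 3.1 must thus be at least $(D/2)^{d-1}$ for even $D$.

## 6. Conclusion

Semialgebraic gradient trajectories satisfy an intersection bound that is polynomial in each fixed dimension. For ReLU networks, this limits the number of stages and plateaux in terms of the architecture and the sample size alone. The results concern gradient flow and do not cover discrete steps. They also do not bound the duration of a plateau. The best exponent in Theorem 3.1 lies between $d-1$ and $2^{d^{O(1)}}$, and we leave its order open.

## Appendix A. Proof of Theorem 3.1

We prove the following by induction on $k\le d-2$.

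**Claim.** *If $Z$ is tame and nonempty, with $\dim Z\le k$, then every compact time interval splits into moderately many intervals on each of which $h_Z\circ\theta$ oscillates by at most a given $\delta$.*

Sort the regular points of $Z$ by the largest Plücker coordinate of the tangent space, and number the branches over the corresponding coordinate plane. This writes $Z$ as a union of moderately many graphs as in Theorem 4.4 and a tame set of dimension less than $k$. The function (4.2) of a union is the maximum of those of its parts. So it suffices to treat one graph.

For $k=0$, Theorem 4.4 gives the claim. For $k>0$, take $Z'$ and $\delta_*$ from that theorem and put
$$R=\frac{d_Z+\eta}{d_{Z'}+\eta}\le1 .$$
Both $R$ and $h_{Z'}$ have the form (4.2) for the set $Z'$, and $h_Z=\min\{1,h_{Z'}/R\}$. By induction, split time so that $R$ and $h_{Z'}$ oscillate by at most $\delta\delta_*^2/10$ on each piece.

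On a piece where $R$ exceeds $\delta_*$ somewhere, we have $R\ge\delta_*/2$ throughout, and $h_Z$ oscillates by at most $\delta$. On every other piece (4.3) holds. There $h_Z$ has moderate variation, so a moderate subdivision suffices. This proves the claim.

Each induction step raises the bounds to a power $2^{d^{O(1)}}$. There are at most $d$ steps, so the final bound has the same form.

Now add a variable on which $F$ does not depend, and consider the trajectory $(\theta,0)$. Let $\pi$ be a nonzero polynomial used to define $A$, and suppose it has a real zero. Then $Z=\{\pi=0\}\times\{0\}$ has codimension at least two. Apply the claim with $\varphi\equiv\eta$ and $\delta=1/2$.

Take finitely many times at which $\pi(\theta)$ is alternately zero and nonzero. For small $\eta$, the values of $h_Z$ at these times are alternately $1$ and less than $1/4$. Their number is therefore moderate. Hence the sign of $\pi(\theta(t))$ is constant on each of moderately many intervals. A common refinement over all $\pi$ proves the theorem. ∎

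## Appendix B. Proofs of Corollaries 3.2 and 3.3

For one data point there are at most $2^d$ on/off patterns. Given such a pattern, each neuron's input is a polynomial in $\theta$ of degree at most $d$. So the activation pattern is determined by the signs of at most $md2^d$ polynomials.

These polynomials realize $m^{O(d^2)}$ sign vectors [2, Chapter 7]. On each of the corresponding sets, $\mathcal L$ is a polynomial of degree at most $2d$. Thus $\mathcal L$ has complexity $m^{O(d^2)}$. Applying Theorem 3.1 to the zero set of each polynomial proves Corollary 3.2.

Let $\xi(\theta)$ be the subgradient of least norm, which is a tame map. Partition $\mathbb R^d$ into moderately many tame $C^1$ cells on which $\xi$ is $C^1$. Subdivide each cell by the sign of the derivative of $|\xi|^2$ along the tangential part of $-\xi$.

By Theorem 3.1, time splits into moderately many intervals, each spent in one piece. In the interior of such an interval, $\theta$ is $C^1$ and $\dot\theta=-\xi$ is tangent to the cell. So $\frac d{dt}\mathcal L=-|\xi|^2$ is monotone there. This proves Corollary 3.3. ∎

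## Appendix C. Proofs of Lemmas 4.1 and 4.2

**Lemma 4.1.** Choose the wall so that, on each chamber, $g$ is identically zero or nowhere zero. In the second case, also require that $|\partial_ig/g|$ be monotone in the $i$-th variable, for every $i$. Let $\alpha$ be its value at a point $z$. Then $|\partial_i\log|g||\ge\alpha$ on a segment of length $\ell=\ell(z)$ in the $i$-th direction.

On this segment, $g$ satisfies a nontrivial polynomial equation $\sum_jp_j(s)g^j=0$ of moderate degree. Choose a subsegment of length $\gtrsim\ell$ at distance $\gtrsim\ell$ from all complex roots of the nonzero $p_j$. On it, each such $\log|p_j|$ oscillates by $O(1)$.

At every point, the two largest terms of the equation have a moderate ratio. Hence $\log|g|$ takes its values in moderately many intervals of moderate length. It follows that $\alpha\ell\lesssim1$, which is the first assertion.

For the second, take a grid of constants $\lambda$ with small spacing $\delta'$ covering the range of $g$. Make the sign of each $g-\lambda$ constant on chambers, and apply the first assertion to each $g-\lambda$. This gives oscillation at most $\delta'$ and $|\nabla g|\lesssim\delta'/\ell$, with a constant independent of $\delta'$. ∎

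**Lemma 4.2.** Every tame section $z\mapsto(v,E,p,q)$ of the exact set satisfies, off a wall,
$$p=\nabla E-(Dv)^Tq. \tag{C.1}$$
By Lemma 4.1, it satisfies (a) off a wall.

Suppose that, for every $z$ in some ball and every real $T$, there is a tuple with $|p|>T(|E|+|q|)$. For each $T$ choose such a section, with complexity independent of $T$. Its wall lies in an algebraic hypersurface of bounded degree. By [11], the $s$-neighbourhood of such a hypersurface meets the ball in volume at most a constant times $s$. So the ball contains a point whose distance from the wall is bounded below independently of $T$. For large $T$ this contradicts (a) for the section.

Hence, off a wall, $p$ vanishes whenever $|E|+|q|$ does, and $|p|/(|E|+|q|)$ has a finite supremum over each fibre. A section attaining half of this supremum proves (a).

For (b), put $w=1+|q|$, or $w=|q|$ if $E\equiv0$. By (a), the vectors $p/w$ over a given $z$ form a bounded set. Choose tame sections whose vectors form a basis of its span, with at least half the supremum of the possible volumes. By Cramer's rule, every $p/w$ is a combination of these vectors with coefficients of size at most $2$. By (C.1), the components $E$ and $v$ of these sections form the required list. ∎

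## Appendix D. Proof of Proposition 4.3

**Step 1: the levels.** By (2.3), the tuples
$$(z,v,E,p,q)=(z,v,F(\Theta),\Theta_z^T\xi,\Theta_v^T\xi),\qquad\xi\in\partial F(\Theta(z,v)),$$
form an exact set. For fixed $z$, the values of $E$ fill a compact interval. Let $q_*(z,E)$ be the minimum of $|q|$, and choose a tame section attaining it. Along this section, $q\cdot\partial_Ev=1$ for all but finitely many $E$.

Off a wall, we can therefore cut the interval by tame levels $e_1<\dots<e_J$, including its endpoints, so that the following holds on each band. The function $q_*$ is monotone in $E$, and a multiple $\psi(z,E)$ of one coordinate of the section $v$ is $C^1$, with
$$|\psi|\lesssim1,\qquad\psi_E\,q_*\ge1 .$$
Integrating towards the end of the band where $q_*$ is smaller gives $\min_j|E-e_j|\lesssim q_*$.

Call $e_j$ *close* to $E$ if $E=e_j$, or if $E$ lies in an adjacent band within two thirds of its width from $e_j$. In that case $|E-e_j|\lesssim|q|$. Lemma 4.2(a), applied to $E-e_j$, then gives
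$$|p-\nabla e_j|\lesssim|q|/\ell. \tag{D.1}$$

Composing $E$ with $\psi$ or with $\zeta_j$ on a band gives further exact sets. Let $g$ consist of $g^0$ and the lists that Lemma 4.2(b) provides for these sets.

Step 4 defines a larger list $g^1\supset g$. We apply Lemma 4.1 to the $\Delta_j$, and to $g^1$ with a small accuracy $\delta_1\le\delta$. This number is chosen last. None of the lists or implied constants depends on it.

**Step 2: the equations of motion.** Take $\xi=-\dot\theta$, and put $G=|q|/r^2$ and $\varepsilon=|Dg\,\dot z|$. Multiply $\Theta_z\dot z+\Theta_v\dot v=-\xi$ by $\Theta_v^T$ and by $\Theta_z^T$. Using (4.1) and $r|Dg|\le10\delta_1$, we obtain, for a moderate $C$,
$$\begin{gathered}
|\dot v|\lesssim G+\varepsilon,\qquad G\lesssim|\dot v|+\varepsilon,\\
q\cdot\dot v\le|q|(C\varepsilon-G/C),\qquad|B\dot z+p|\lesssim r(G+\varepsilon).
\end{gathered}\tag{D.2}$$
If $e_j$ is close to $E$, then (D.1) yields
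$$|\dot z-X_j|\lesssim r(G+\varepsilon),\qquad|\varepsilon-\tau_j|\lesssim\delta_1(G+\varepsilon). \tag{D.3}$$

In a band we have $\psi_E|q|\ge1$, and in its middle third $|q|/\Delta_j\gtrsim1$. So Lemma 4.2(b) and (D.2) give, after increasing $C$,
$$\dot\psi\le\psi_E|q|\,(C\varepsilon-G/C),\qquad \dot\zeta_j\le\frac{|q|}{\Delta_j}(C\varepsilon-G/C), \tag{D.4}$$
in the band and in its middle third, respectively.

Call a time *slow* if $G\le2C^2\varepsilon$. For a close level, (D.3) shows that $G\lesssim\tau_j$ at slow times. At all other times, $\tau_j\lesssim G$ and $C\varepsilon-G/C<-G/(2C)$.

**Step 3: assertion 2.** In the middle third of a wide band, $G>0$ and $G\gtrsim\Delta_j/r^2\ge\Lambda\tau_j$. For large $\Lambda$ the time is not slow. Hence $\dot\zeta_j<0$ by (D.4), and $Q_j$ is nonincreasing.

**Step 4: the potential.** The function $\psi$ may increase quickly at slow times, so we limit its slope. Cut each band into moderately many tame strips, on each of which the nearest level $e_j$ is fixed and the same term attains the minimum in
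$$\chi_E=\min\{\psi_E,\ 1/(r^2\tau_j)\}.$$
On each strip this equation defines a tame function $\chi(z,E)$ vanishing at the lower edge. It has moderate size. As a function of $(z,\psi)$, it is $C^1$ with $0<\chi_\psi\le1$.

Form $g^1$ by adding the following to $g$, for every strip:

- the list from Lemma 4.2(b) for $\chi$ as a function of $(z,\psi)$;
- the value $\chi^+(z)$ at the upper edge;
- for each edge $e(z)$, the list from Lemma 4.2(b) for $E-e(z)$ on the tuples with $E=e(z)$.

Put $\varepsilon_1=|Dg^1\dot z|$. Inside a strip, (D.4) gives
$$\dot\chi\le O(\varepsilon_1)+\min\{\psi_E|q|,\,G/\tau_j\}\,(C\varepsilon-G/C).$$
The minimum is $\lesssim1$ at slow times and $\gtrsim1$ at other times. In both cases $\dot\chi\le C'\varepsilon_1-G/C'$, with $C'$ moderate.

At almost every time spent on an edge, $\frac d{dt}(E-e(z))=0$. The last part of Lemma 4.2(b) and (D.2) then give $G\lesssim\varepsilon_1$.

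Extend $\chi$ by $0$ below its strip and by $\chi^+$ above it. Its truncation between $s$ and $\chi^+-s$ is absolutely continuous along the trajectory, for small $s>0$. Integrate, let $s\to0$, and sum over the strips. With $P$ a suitable moderate multiple of $\sum\chi$, we obtain
$$\int(G+|\dot v|)\le P(t_0)-P(t_1)+O\Big(\int\varepsilon_1\Big). \tag{D.5}$$

**Step 5: assertions 1 and 3.** Let *cluster $s$* be the set of levels lying above exactly $s$ wide bands. Across a band that is not wide,
$$|X_{j+1}-X_j|\lesssim\Delta_j/\ell\lesssim r\tau_j,\qquad|\tau_{j+1}-\tau_j|\lesssim\delta_1\tau_j .$$
So the $\tau_j$ in one cluster agree within a factor of $2$. Let $X^s$ be the field $X_j$ of the lowest level in cluster $s$. If $|Q-s|<1$, some level of this cluster is close to $E$. Then (D.3) gives
$$|\dot z-X^s|\lesssim r(G+\varepsilon). \tag{D.6}$$

Arrange that all $\nabla g_i^1\cdot X_j$ and $\nabla\sigma\cdot X_j$ have constant sign on each chamber. Consider an interval on which $|Q-s|<1$. By (D.6), the variation of $g_i^1$ against the sign of $\nabla g^1_i\cdot X^s$ is $\lesssim\delta_1\int(G+\varepsilon)$. Its oscillation is at most $\delta_1$. Its total variation is at most the oscillation plus twice the former quantity.

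Since $Q$ is monotone, moderately many such intervals partition $[t_0,t_1]$. Therefore
$$\int\varepsilon_1\lesssim\delta_1\Big(1+\int G+\int\varepsilon_1\Big).$$
These integrals are finite by (D.2). Together with (D.5), this gives $\int\varepsilon_1\lesssim\delta_1$ and $\int G\lesssim1$ when $\delta_1$ is small. Assertion 1 follows.

Finally, (D.6) bounds the variation of $\sigma$ against the sign of $\nabla\sigma\cdot X^s$ by $O(\int(G+\varepsilon))=O(1)$. This is assertion 3. ∎

## Appendix E. Proof of Theorem 4.4

We enlarge a wall $W\subset\mathbb R^k$ a bounded number of times, and $\ell(y)$ is the distance to it. Domains defined using $\ell$ are not changed by later enlargements. We take $W$ nonempty if $k>0$, and put $\ell=\infty$ if $k=0$. Subscripts $\beta,\gamma$ denote directional derivatives.

**Step 1: coordinates.** Let $N(y)$ be a tame matrix whose columns are an orthonormal basis of the normal space at $a(y)$. For a tangent field $H(y)$, put
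$$\Theta_H(y,u)=a(y)+\frac{Nu+|u|^2H}{1+|u|^2|H|^2}.$$
We use $H=0$. For tame functions $\mu(y)>0$, we also use the field $H_\mu$ defined by $H_\mu\cdot a_\beta=-\mu_\beta/(2\mu)$.

By Lemma 4.1, we may assume $|D^2a|,|DN|,|H|\lesssim1/\ell$ and $|DH|\lesssim1/\ell^2$. Within distance $O(\delta_0\ell(y_0))$ of $(y_0,0)$, the derivative of $\Theta_H$ is then within $O(\delta_0)$ of the matrix $(Da,N)(y_0)$, whose inverse has moderate norm.

For small $\delta_0$, it follows that $\Theta_H$ is injective on $|u|<\delta_0\ell(y)$ and locally bi-Lipschitz with moderate constants. Its image contains a ball of radius $\gtrsim\delta_0\ell(y)$ about each $a(y)$.

Write $(y,\rho\omega)$, with $|\omega|=1$, for the coordinates of a point when $H=0$. Write $(\hat y,\hat u)$ for its coordinates when $H=H_\mu$, and put $\hat\omega=\hat u/|\hat u|$. When $\rho/\ell$ is small,
$$\rho\lesssim d_Z\le\rho,\qquad|y-\hat y|+|\rho\omega-\hat u|\lesssim\rho^2/\ell. \tag{E.1}$$

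**Step 2: two fibred charts.** The *polar chart* is $\Theta=a+\rho N\omega$, with $z=(y,\rho)$, $v=\omega$ and $r=\rho$. We have
$$\Theta_z\beta=a_\beta+\rho_\beta N\omega+\rho N_\beta\omega,\qquad N\omega\cdot N_\gamma\omega=0,$$
and the symmetry
$$a_\beta\cdot N_\gamma\omega=-a_{\beta\gamma}\cdot N\omega=a_\gamma\cdot N_\beta\omega. \tag{E.2}$$
These identities give (4.1), with $g^0$ the entries of $N$ and $B\beta\cdot\gamma=a_\beta\cdot a_\gamma+\rho_\beta\rho_\gamma$.

The *curved chart* of radius $r=2^s\mu$ is $\Theta_{H_\mu}(z,rv)$, with $z=\hat y$ and $|v|\le4$. We use it where $r/\ell$ is small. Put $K=rH_\mu$, $\lambda=(1+|K|^2|v|^2)^{-1}$ and $\kappa=\lambda|v|^2$. Then
$$\Theta=a+rU,\qquad U=\lambda Nv+\kappa K,\qquad|U|^2=\kappa,\qquad K\cdot a_\beta=-r_\beta/2 .$$
Thus $\Theta_z\beta=T^\beta+rU_\beta$, where $T^\beta=a_\beta+r_\beta U$. Direct calculation gives
$$T^\beta\cdot T^\gamma=a_\beta\cdot a_\gamma,\qquad T^\beta\cdot dU=\lambda\,a_\beta\cdot(dN)v+\kappa\,a_\beta\cdot dK .$$
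The last expression vanishes for variations of $v$. For a variation $\gamma$ of $z$ it is symmetric in $\beta,\gamma$, by (E.2) and the identity $a_\beta\cdot K_\gamma=-r_{\beta\gamma}/2-a_{\beta\gamma}\cdot K$.

So (4.1) holds with $g^0=(N,K)$ and $B\beta\cdot\gamma=a_\beta\cdot a_\gamma$. The bending of the fibres exactly cancels the drift caused by the varying radius.

In both charts, we add to $g^0$ the list from Lemma 4.2(b) for $h_Z\circ\Theta$. The local Lipschitz constant of $h_Z$ is $\lesssim1/(d_Z+\eta)$. Hence $|\dot h_Z|\lesssim|Dg\,\dot z|+|\dot v|$ wherever $r\lesssim d_Z+\eta$. Assertion 1 of Proposition 4.3 then gives:

> (∗) On each piece of trajectory to which Proposition 4.3 applies, and on which $r\lesssim d_Z+\eta$, the function $h_Z$ has moderate variation.

It remains to cover the time interval by moderately many such pieces.

**Step 3: scales.** Apply Proposition 4.3 to the polar chart, with $\sigma=0$. Over $y\notin W$, the part of its wall with $\rho>0$ consists of moderately many graphs $\rho=\mu(y)$. These functions, together with the constant $\eta$, are the *primary scales*.

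For each primary scale $\mu$, apply the proposition to the polar chart again, on a smaller tube where $(\hat y,\hat u)$ is defined. This time:

- add to $g^0$ the lists from Lemma 4.2(b) for the entries of $N(\hat y)$ and $\hat\omega$, as functions of $(z,\omega)$;
- take $\sigma=\log(\rho/\mu(y))$;
- take a larger $\Lambda$ and a small $\delta$, as required in Step 5.

The levels are unchanged, and a band that is wide now was wide before. The graphs in the new walls are the *secondary scales*. Choose a moderate integer $L\ge2$ such that $(L-1)\log2$ exceeds the constants in assertion 3 for all these applications.

Apply Lemma 4.1 to every scale. Suppose $\rho/\ell(y)$ is small and $\rho$ differs by a factor of at least $2$ from all the scales of one of these walls. Then $(y,\rho)$ has distance at least $\rho/10$ from that wall, as Proposition 4.3 requires.

**Step 4: cores, collars and gaps.** Make the comparisons between each scale and $2^s$ times each other scale constant on chambers, for all integers $s$ in a sufficiently large moderate range.

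Over a chamber, sort the scales. Split them into groups wherever two consecutive scales have ratio greater than $2^{2L+20}$. In each group containing a primary scale, choose one such scale $\mu$. Take the narrowest range of integers $s_-<s_+$ for which the group lies in $[2^{s_-+4}\mu,\,2^{s_+-4}\mu]$. Define the *interfaces*
$$\Gamma_s=\{|\hat u|=2^s\mu(\hat y)\},\qquad s_--L\le s\le s_++L .$$

The interfaces with $s_-\le s\le s_+$ form a *core*. The two regions extending $L$ further interfaces on either side are its *collars*. We omit the lower collar of the lowest core. The lowest remaining interface has radius at most $\eta$.

A *gap* is the region between two consecutive cores, or above the highest core, extended by one interface into each adjacent core. Each collar lies in a gap.

Where $\rho/\ell$ is small, (E.1) shows that $|\hat u|/\mu(\hat y)$ and $\rho/\mu(y)$ have ratio close to $1$. So the interfaces are disjoint and ordered, and the collars are disjoint. In a gap, $\rho$ differs by a factor of at least $2$ from every primary scale. In a collar, the same holds for all scales. Each gap therefore lies over one chamber of the first polar application, and each collar over one chamber of the second application for its $\mu$.

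Each collar has a function $Q$ from that second application. Extend it to the whole gap by summing over the same bands. It has three properties.

- **(Q1)** It is nonincreasing while the trajectory stays in the gap, by assertion 2 of the first application.
- **(Q2)** If the function of one collar of a gap is strictly smaller at one point than at another, then the function of the other collar is no larger. Indeed, both are nondecreasing functions of $j+\zeta_j$, where $j$ is the band containing $E$.
- **(Q3)** Its values on two crossings of its collar in opposite directions cannot all lie in an interval of length less than $1$. Otherwise $|Q-s|<1$ on both crossings for one integer $s$, contradicting assertion 3 and the choice of $L$.

**Step 5: matching the charts.** Let $\Gamma$ be the interface where a core meets a collar. Let $z^*(\hat y)$ be the polar base point of the point of $\Gamma$ over $\hat y$ with $\hat\omega=(1,0,\dots,0)$. Then
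$$\widehat Q(\hat y,E)=Q(z^*(\hat y),E)$$
is a potential. We claim that, where $\rho/\ell$ is small,
$$|\widehat Q-Q|\le1/100\quad\text{on }\Gamma. \tag{E.3}$$

The points of $\Gamma$ with a given $\hat y$ form a round sphere $\Sigma$. It is connected because $k\le d-2$. Fix a band $j$ that is wide in the collar, and let $Y$ be minus the Euclidean gradient of $e_j(z(\cdot))$ at a point of $\Sigma$. Dots now denote derivatives along $Y$.

The calculation giving (D.2) applies with $p=\nabla e_j$ and $q=0$. It gives $|\dot\omega|\lesssim\varepsilon$ and $|\dot z-X_j|\lesssim\rho\varepsilon$. Since $\rho|Dg|\le10\delta$, we get $\varepsilon\le2\tau_j$ for small $\delta$.

The functions $N(\hat y)$ and $\hat\omega$ have moderate derivatives in $\omega$. The lists added in Step 3 therefore give
$$\Big|\frac d{dt}N(\hat y)\Big|+\Big|\frac d{dt}\hat\omega\Big|\lesssim\tau_j .$$

Write the point as $a(\hat y)+\hat r(S+N\hat\omega)$, where $S=|\hat u|H_\mu$ is tangent to $Z$ at $a(\hat y)$, $|S|\le1$, and $\hat r\lesssim\rho$. A unit tangent vector to $\Sigma$ has the form $Nw$ with $w\perp\hat\omega$. Differentiating $S^TN=0$ gives $\dot S\cdot Nw=-S\cdot\dot Nw$. Consequently
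$$|Y\cdot Nw|=\hat r\,\big|(\dot S+\dot N\hat\omega+N\dot{\hat\omega})\cdot Nw\big|\lesssim\rho\tau_j\le\frac{\Delta_j}{\Lambda\rho},$$
with a constant independent of $\Lambda$.

By (E.1) and $|\nabla\Delta_j|\lesssim\Delta_j/\rho$, the relative oscillation of $\Delta_j$ on $\Sigma$ is $O(\rho/\ell)$. Hence $e_j$ oscillates on $\Sigma$ by $O(\Delta_j/\Lambda)$. This proves (E.3) for large $\Lambda$.

**Step 6: comparing potentials.** For each adjacent pair $\Gamma_s,\Gamma_{s+1}$, apply Proposition 4.3 to the curved chart of radius $2^s\mu$. Every interface now carries at most three potentials of $(\hat y,E)$: those of the adjacent pairs, and possibly $\widehat Q$.

Let the moderate number $M\ge1$ bound the sum of their oscillations on any interface. These potentials do not depend on the accuracy chosen for the curved charts, so we may take that accuracy to be $\delta=1/(400M)$.

We enlarge $W$ once more so that the following holds.

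> (∗∗) Take two points of one interface over the same chamber. If one of its potentials drops by at least $1/2$ from the first point to the second, then each of the others rises by at most $\delta$.

Such a drop makes some summand $\chi$ pass strictly across a value $\lambda$ in a fixed grid of moderate size. Put
$$E_\lambda(\hat y)=\inf\{E:\chi(\hat y,E)\ge\lambda\}\in[-\infty,\infty].$$
Then $E\ge E_\lambda$ at the first point and $E\le E_\lambda$ at the second. By monotonicity, it suffices that $P(\hat y,E_\lambda(\hat y))$ oscillate by at most $\delta$ on each chamber, for each potential $P$ of the interface. Values at $\pm\infty$ are understood as limits. Lemma 4.1, applied to the moderately many summands that can occur, arranges this.

Now let $Z'$ be the part of $\overline Z$ over $W$. It has dimension less than $k$. Since $|Da|\lesssim1$, we have $d_{Z'}(a(y))\lesssim\ell(y)$. So (4.3) implies that the trajectory has the coordinates of Step 1, that $y$ and $\hat y$ stay in one chamber, and that $\rho+\eta\lesssim\delta_*\ell$. Choose $\delta_*$ small enough for all the requirements above. Fix a compact time interval on which (4.3) holds.

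**Step 7: loops.** The *neighbours* of $\Gamma_s$ are $\Gamma_{s\pm1}$, where these exist. A *loop* at $\Gamma$ is a piece of trajectory that starts on $\Gamma$, runs until it first hits a neighbour, and then runs until it first returns to $\Gamma$.

We consider all loops at core interfaces. At the other interfaces of a collar, we consider only loops that lead away from the core and do not reach the far end of the collar.

**Claim.** *Each such loop lowers some potential of its interface by at least $1/2$.*

By (∗∗), a loop satisfying the claim lowers the sum of the potentials by at least $1/4$. Thus a chain of such loops, each starting where the previous one ends, has at most $4M$ members. Along the whole chain, no potential rises by more than $4M\delta=1/100$.

We prove the claim by induction on the nesting of loops. This is well founded because, on our compact interval, passing between neighbours takes a time bounded below.

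*Case 1: the loop does not pass directly from $\Gamma$ into an adjacent collar and reach its far end.* Let $\Gamma'$ be the neighbour that it hits first. The loop consists of a passage to $\Gamma'$, a chain of smaller loops at $\Gamma'$, and a passage back to $\Gamma$.

Both passages lie in the curved chart of the pair $\Gamma,\Gamma'$, and each changes $|v|$ by $1$. By assertion 1, each lowers the potential of the pair by at least $1-\delta$. By induction, the chain raises it by at most $1/100$. The claim follows.

*Case 2: the loop passes from an end $\Gamma$ of a core into the adjacent collar and reaches its far end.* Let $Q$ be the function of this collar, which the loop crosses in both directions.

If the loop does not reach the next core, it stays in the gap. By (Q1) and (Q3), $Q$ drops by at least $1$.

Otherwise, let $t_1$ be the first time it hits the nearest interface $\Gamma'$ of the next core. Let $t_2\ge t_1$ be the end of the longest chain of loops at $\Gamma'$ that starts at $t_1$ and lies within our loop. Before $t_1$ and after $t_2$, our loop stays in the gap.

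Let $Q'$ be the function of the collar next to $\Gamma'$. By induction and (E.3),
$$Q'(t_2)\le Q'(t_1)+3/100 .$$
This collar is crossed before $t_1$, starting at some time $s_1$. It is crossed in the opposite direction after $t_2$, ending at some time $s_2$. By (Q1), the values of $Q'$ on both crossings lie between $Q'(s_2)-3/100$ and $Q'(s_1)+3/100$. So (Q3) forces $Q'(s_2)<Q'(s_1)$, and (Q2) gives $Q(s_2)\le Q(s_1)$.

The collar next to $\Gamma$ is crossed before $s_1$, and again in the opposite direction after $s_2$. Hence (Q1) and (Q3) again show that $Q$ drops by at least $1$ over the loop.

In either situation, (E.3) shows that $\widehat Q$ drops by at least $1/2$. This proves the claim.

**Step 8: counting pieces.** Cut the trajectory as follows. From a core interface, run until a neighbour is hit. From any other point, run until a core interface is hit.

The successive cutting times on one core interface delimit a chain of loops, so there are at most $4M+1$ of them. There are moderately many core interfaces, and hence moderately many pieces.

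Each piece lies in a gap, or between the neighbours of a core interface, or below the upper neighbour of the lowest interface. In the first case, use the polar chart. In the other two, use the curved chart with the radius of that interface. In every case $r\lesssim d_Z+\eta$, so (∗) applies. Summing over the pieces proves the theorem. ∎
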